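# Least favorable deletions in (c, γ)-neighborhoods and their applications to minimax-bias estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A member of the $(c,\gamma)$-neighborhood of Ando and Kimura arises from the model $F_0$ by deleting a measure $W\le F_0$, rescaling, and adding contamination of mass $\gamma$. Each $W$ yields a lower bound on the maximum bias. Ando and Kimura optimized this bound over those $W$ for which $F_0-W$ is even and unimodal. Here, for $0<\gamma<1/2$, the bound is optimized over all $W$ in an arbitrary one-parameter transformation family. The result equals the minimax bias over all functionals in every such family if and only if $\gamma\ge1/3$ or $c+\gamma=1$.

For a location model with an even and unimodal density, the optimized bound is
$$\min_N\ \frac1N\,F_0^{-1}\Big(1-\frac{1-(N+1)\gamma}{2c}\Big),$$
where $N$ runs over the positive integers with $(N+1)\gamma<1$. It exceeds the earlier bound by a factor of at most 2, and 2 is sharp. In the same model, this number is the exact minimax bias when the deletion is symmetric but otherwise unknown and the contamination is arbitrary. It is attained by an average of $N$ quantiles with spacing $\gamma$. The median can be worse by a factor arbitrarily close to $\lceil1/\gamma\rceil-2$. Converses to two other theorems of Ando and Kimura and a table for the normal model are also given.

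**AMS Subject classifications:** Primary 62F35; Secondary 62G35, 62C20

**Keywords:** Special capacity, Lower bounds for the maximum bias, Least favorable deletion, Minimax bias, Median, L-estimate

## 1. Introduction

The maximum bias of an estimate over a neighborhood of the model is the part of its error that no amount of data removes. Huber (1964) proved that the median minimizes it over $\varepsilon$-contamination neighborhoods of an even and unimodal location model. Chen (1998) obtained the same conclusion for several metric neighborhoods. For general parametric families, Donoho and Liu (1988) and He and Simpson (1993) bounded the maximum bias from below in terms of the variation distance between members of the family. Riedel (1991) studied bias-robustness in models generated by groups.

Ando and Kimura (2002), hereafter AK, introduced the $(c,\gamma)$-neighborhoods. These are generated by special capacities in the sense of Bednarski (1981), and they include the neighborhoods of Rieder (1977). AK showed that their members are exactly the distributions
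$$c(F_0-W)+\gamma K,$$
where $W\le F_0$ has a prescribed mass and $K$ is arbitrary. We call $W$ a *deletion*. For even and unimodal $F_0$, they proved that the median has minimax bias and found the member under which $|X-Y|$ is stochastically smallest.

AK also extended the bound of He and Simpson by attaching a lower bound $L(W)$ to each deletion, and they raised the problem of choosing $W$. For location they found the best deletion $W_1$ among those that leave an even and unimodal density. Their tables show that $L(W_1)$ can be far below the bias of the median. Later work on these neighborhoods treats regression and confidence intervals (Ando and Kimura, 2004, 2015; Ando, Kakiuchi and Kimura, 2009). As far as we know, the unrestricted choice of $W$ has not been settled.

Our aims are (1) to compute $L^*=\sup_WL(W)$, (2) to decide when $L^*$ is the minimax bias, and (3) to identify an estimation problem whose exact solution is $L^*$. For an even and unimodal location model the outcome is as follows. Here $x(s)=F_0^{-1}\big(1-\{1-(s+1)\gamma\}/(2c)\big)$ for $1\le s<(1-\gamma)/\gamma$.

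| Assumption on the unknown $F_0-W$ | Minimax bias | Minimax estimate |
|---|---|---|
| even and unimodal | $L(W_1)=\inf x(s)/s$ over real $s$ | median |
| even | $L^*=\min x(N)/N$ over integers $N$ | average of $N$ quantiles |
| none | $x(1)$ | median |

The last row is due to AK. The first follows from their work and Huber's, apart from the form of the formula. The middle row is new. It shows that the median, although minimax for the smallest and the largest of these models, need not be minimax for the one between them. Averages of a few quantiles are classical estimates (Gastwirth, 1966). Error rates for symmetric distributions under contamination are also known; see Novikov, Steurer and Tiegel (2023). Our concern is the exact minimax value.

In Section 2 we determine how nearly invariant under a given transformation a submeasure of given mass can be. In Section 3 this yields $L^*$ for every one-parameter transformation family, together with the threshold $\gamma=1/3$. Section 4 treats location and gives sharp comparisons with $L(W_1)$. In Section 5 we solve the minimax problem for symmetric deletions. Section 6 contains converses to AK's theorems on the median and on $|X-Y|$. Section 7 gives values for the normal model, and Section 8 contains the remaining proofs.

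## 2. The neighborhoods and a characterization of nearly invariant submeasures

Let $\mathcal X$ be a Polish space and $\mathcal M$ the set of its Borel probability measures. Throughout the paper,
$$0<\gamma<\tfrac12,\qquad c\ge1-\gamma,\qquad \lambda=\frac{c+\gamma-1}{c},\qquad n=\lceil1/\gamma\rceil-2 .$$
Thus $n\ge1$ is the largest integer with $(n+1)\gamma<1$, and $n=1$ if and only if $\gamma\ge1/3$.

For finite measures, $|H|$ denotes the total mass, and $\wedge$ and $\vee$ denote the lattice minimum and maximum. When $|H|=|H'|$ we put
$$d(H,H')=\sup_A|H(A)-H'(A)|=|(H-H')^+|.$$

The $(c,\gamma)$-neighborhood of $F_0\in\mathcal M$ is
$$\mathcal P_{F_0}(c,\gamma)=\{F\in\mathcal M: F(A)\le cF_0(A)+\gamma\ \text{ for all Borel sets }A\}.$$
Let $\mathcal W$ be the set of measures $W\le F_0$ with $|W|=\lambda$. Theorem 2.1 of AK states that
$$\mathcal P_{F_0}(c,\gamma)=\{c(F_0-W)+\gamma K: W\in\mathcal W,\ K\in\mathcal M\}.\tag{2.1}$$

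Let $\tau$ be a Borel bijection of $\mathcal X$, and write $\tau H$ for the image of $H$. The following theorem is the basis of our lower bounds.

**Theorem 2.1** *Let $F\in\mathcal M$, $0<m\le1$ and $\delta>0$, and put*
$$O_N=|F\wedge\tau F\wedge\dots\wedge\tau^NF|.$$
*There is a measure $H\le F$ with $|H|=m$ and $d(H,\tau H)\le\delta$ if and only if*
$$O_N\ge m-N\delta\qquad\text{for all integers }N\ge1.\tag{2.2}$$

**Proof.** Suppose that $H$ exists. Comparing densities, we see that
$$H-\bigwedge_{i=0}^N\tau^iH\ \le\ \sum_{i=0}^{N-1}(\tau^iH-\tau^{i+1}H)^+ .$$
Each summand has mass at most $\delta$. Since $H\le F$, (2.2) follows.

Conversely, assume (2.2). For $N\ge0$ let
$$M_N=\bigwedge_{i=0}^N\tau^iF,\qquad R_N=M_N-M_{N+1},\qquad r_N=|R_N|=O_N-O_{N+1}.$$
Since $M_{N+1}=F\wedge\tau M_N$, we have
$$R_{N+1}=F\wedge\tau M_N-F\wedge\tau M_{N+1}\le\tau R_N.\tag{2.3}$$
Define
$$H_N=M_N+\sum_{i=1}^N\tau^{-i}R_N,\qquad\text{so that } H_0=F.\tag{2.4}$$
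By (2.3), $\tau^{-i}R_N\le R_{N-i}$. Hence $H_N\le M_N+R_{N-1}+\dots+R_0=F$. Moreover,
$$H_N-\tau H_N=M_N-\tau M_N+\tau^{-N}R_N-R_N=(M_{N+1}-\tau M_N)+\tau^{-N}R_N\le\tau^{-N}R_N .$$
Therefore $d(H_N,\tau H_N)\le r_N$. For $N\ge1$ the masses satisfy
$$|H_N|=O_N+Nr_N,\qquad |H_{N-1}|=O_N+Nr_{N-1}.\tag{2.5}$$

If $r_0\le\delta$, take $H=mF$. Otherwise, since $r_N\to0$, there is $N\ge1$ with $r_N\le\delta<r_{N-1}$. Choose $\alpha\in[0,1)$ with $\alpha r_{N-1}+(1-\alpha)r_N=\delta$, and let
$$H'=\alpha H_{N-1}+(1-\alpha)H_N .$$
Then $H'\le F$ and $d(H',\tau H')\le\delta$. By (2.5) and (2.2), $|H'|=O_N+N\delta\ge m$. Thus $H=mH'/|H'|$ has the required properties. □

**Remark 2.1** For the shift on the integers, $H_N$ retains the runs of length at least $N+1$ in each level set of the mass function. This is the opening operation of mathematical morphology (Serra, 1982). The sum in (2.4) is modeled on the towers of ergodic theory.

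## 3. The best lower bound in a general transformation family

Let $\{\tau_\theta:\theta\in R\}$ be Borel bijections of $\mathcal X$ with $\tau_{\theta+\eta}=\tau_\theta\tau_\eta$. Write $H_\theta=\tau_\theta H$ and $F_\theta=\tau_\theta F_0$. Location, log-scale and the slope of a regression through the origin are examples.

An estimate is any map $T:\mathcal M\to R$. The *minimax bias* of a family of nonempty sets $\mathcal Q_\theta\subset\mathcal M$ is
$$\inf_T\ \sup_\theta\ \sup_{F\in\mathcal Q_\theta}|T(F)-\theta| .$$
We impose neither equivariance nor Fisher consistency, so our lower bounds also hold under these restrictions. The quantile estimates of Sections 5 and 6 have both properties.

Let $B=B(c,\gamma)$ be the minimax bias of $\{\mathcal P_{F_\theta}(c,\gamma)\}$. The bound of AK (their Theorem 5.1 with $a=\gamma/(1-2\gamma)$) is $B\ge L(W)$ for $W\in\mathcal W$, where
$$L(W)=\tfrac12\sup\{|\eta|: d(F_0-W,(F_0-W)_\eta)\le\gamma/c\}.\tag{3.1}$$
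We put
$$L^*=\sup_{W\in\mathcal W}L(W),\qquad O_N(\eta)=|F_0\wedge F_\eta\wedge\dots\wedge F_{N\eta}|.$$

We use two elementary lemmas. The first is the familiar two-point principle for a real parameter. The second is the construction in Theorem 3.1 of AK, carried out for an arbitrary pair of distributions.

**Lemma 3.1** *The minimax bias of $\{\mathcal Q_\theta\}$ is $\frac12\sup\{|\theta-\eta|:\mathcal Q_\theta\cap\mathcal Q_\eta\ne\emptyset\}$.*

**Lemma 3.2** *The sets $\mathcal P_F(c,\gamma)$ and $\mathcal P_{F'}(c,\gamma)$ intersect if and only if $c\,|F\wedge F'|\ge1-2\gamma$.*

**Theorem 3.1** *In every one-parameter transformation family the following hold.*

(i) $B=\frac12\sup\{|\eta|: c\,O_1(\eta)\ge1-2\gamma\}$.

(ii) *$L(W)$ is the minimax bias when $W$ is known, that is, for the sets $\{c(F_0-W)_\theta+\gamma K:K\in\mathcal M\}$.*

(iii) $L^*=\frac12\sup\{|\eta|: c\,O_N(\eta)\ge1-(N+1)\gamma\ \text{ for }N=1,\dots,n\}$.

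**Proof.** Assertion (i) follows from the two lemmas, because $|F_\theta\wedge F_{\theta+\eta}|=O_1(\eta)$.

For (ii), let $H$ and $H'$ have mass $1-\lambda=(1-\gamma)/c$. A probability measure dominating both $cH$ and $cH'$ exists if and only if
$$|cH\vee cH'|=1-\gamma+c\,d(H,H')\le1,\quad\text{that is,}\quad d(H,H')\le\gamma/c.\tag{3.2}$$
Take $H=F_0-W$ and $H'=H_\eta$, and apply Lemma 3.1.

For (iii), apply Theorem 2.1 with $\tau=\tau_\eta$, $m=(1-\gamma)/c$ and $\delta=\gamma/c$. It shows that $\eta$ satisfies the inequality in (3.1) for some $W\in\mathcal W$ if and only if $cO_N(\eta)\ge1-(N+1)\gamma$ for all $N\ge1$. For $N>n$ the right side is nonpositive. □

Thus the minimax bias involves one inequality, while the use of a single deletion for all $\theta$ imposes $n-1$ more.

**Corollary 3.1** *The equality $L^*=B$ holds in every one-parameter transformation family if and only if $\gamma\ge1/3$ or $c+\gamma=1$.*

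**Proof.** If $\gamma\ge1/3$, then $n=1$, so (i) and (iii) agree. If $c+\gamma=1$, then $\mathcal W=\{0\}$, and (ii) gives $L^*=B$. In all other cases, Theorem 4.2(iii) below gives $L^*<B$ for the uniform location family. □

By (ii), this has a direct meaning. When $\gamma\ge1/3$, revealing the deletion to the statistician does not reduce the worst-case bias, whatever the family.

For many families only pairwise distances are needed. Let
$$p(s)=\lambda+\frac{s\gamma}{c},\qquad \omega(p)=\sup\{|\eta|:d(F_0,F_\eta)\le p\}.$$
The function $\omega$ is the variation gauge of Donoho and Liu (1988).

**Corollary 3.2** *Suppose that the $F_\theta$ have densities $f_\theta$ with respect to a $\sigma$-finite measure, and that $\theta\mapsto f_\theta(y)$ is unimodal for each $y$. Then*
$$B=\frac{\omega(p(1))}{2},\qquad L^*=\min_{1\le N\le n}\frac{\omega(p(N))}{2N}.$$

**Proof.** By unimodality, $\min_{0\le i\le N}f_{i\eta}=\min(f_0,f_{N\eta})$. Hence $O_N(\eta)=1-d(F_0,F_{N\eta})$, and the $N$th condition in (iii) reads $d(F_0,F_{N\eta})\le p(N)$. The distance $d(F_0,F_\eta)$ is even in $\eta$ by invariance, and nondecreasing in $|\eta|$ by unimodality. Each condition therefore defines an interval with endpoints $\pm\omega(p(N))/N$. □

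The corollary covers all unimodal location families, even or not, and the normal scale family with $\theta=\log\sigma$.

**Remark 3.1** AK also allow deletions belonging to a pair $(c',\gamma')$ with $c'\le c$ and $\gamma'\le\gamma$. This cannot improve on $L^*$, which by (iii) is nondecreasing in $c$ and $\gamma$.

## 4. The best lower bound in the location parameter case

### 4.1 The bound

Let $\mathcal X=R$ and $\tau_\theta y=y+\theta$. In this section $F_0$ has an even and unimodal density $f_0$. For $1\le s<(1-\gamma)/\gamma$ put
$$x(s)=F_0^{-1}\Big(\frac{1+p(s)}2\Big)=F_0^{-1}\Big(1-\frac{1-(s+1)\gamma}{2c}\Big).\tag{4.1}$$
This function is positive, increasing and convex.

**Theorem 4.1** *If $F_0$ has an even and unimodal density, then $B=x(1)$ and*
$$L^*=\min_{1\le N\le n}\frac{x(N)}N.\tag{4.2}$$
*The supremum defining $L^*$ is attained.*

**Proof.** Here $d(F_0,F_\eta)=2F_0(|\eta|/2)-1$, so $\omega(p(N))=2x(N)$ for $N\le n$. Corollary 3.2 gives both formulas. All the conditions of Theorem 3.1(iii) hold at $\eta=2L^*$, so Theorem 2.1 supplies a deletion attaining $L^*$. □

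The value $B=x(1)$ is the bias of the median found by AK.

### 4.2 The choice of W

The deletion $W_1$ of AK cuts off the top of $f_0$. Its density is $(f_0-\ell)^+$, where the level $\ell$ is chosen to give mass $\lambda$. If $\lambda=0$, then $W_1=0$.

**Theorem 4.2** *Let $F_0$ have an even and unimodal density.*

(i) $L(W_1)=\inf\{x(s)/s:\ s\text{ real},\ 1\le s<(1-\gamma)/\gamma\}$.

(ii) $L(W_1)\le L^*\le2L(W_1)$.

(iii) *We have*
$$\frac{L^*}{B}\ \ge\ \frac{c-1+(n+1)\gamma}{n(c-1+2\gamma)},$$
*with equality when $F_0$ is uniform. The right side is less than 1 if and only if $\gamma<1/3$ and $c+\gamma>1$.*

(iv) *If $F_0$ is normal, $\gamma$ is fixed and $c\to\infty$, then*
$$\frac{L(W_1)}B\to\frac{\gamma}{1-\gamma},\qquad \frac{L^*}B\to\frac1n .$$

Taking $\gamma=1/3$ in (iv) shows that the factor 2 in (ii) is sharp, even for the normal model.

A best deletion is especially simple when $L^*=B$ and $\lambda>0$, for instance when $\gamma\ge1/3$ and $c+\gamma>1$. At $\eta=2B$ we then have $O_1=m-\delta$ and $r_1\le\delta<r_0$ in the proof of Theorem 2.1. That proof therefore mixes $F_0$ with $H_1$, whose density is
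$$\min\{f_0(y),\ \max(f_0(y-\eta),f_0(y+\eta))\}.$$
The resulting deletion has density
$$w^*(y)=\kappa\,\{f_0(y)-f_0(2B-|y|)\}\,I(|y|\le B),\tag{4.3}$$
where $\kappa\in(0,1]$ is fixed by the mass $\lambda$. For the normal model, $f_0-w^*$ has a strict local minimum at the origin. Thus (4.3) lies outside the class over which AK optimized.

## 5. The minimax bias property of quantile averages

We now suppose that the deletion is symmetric about $\theta$ but otherwise unknown. The contamination remains arbitrary. For even $F_0$ let
$$\mathcal S_\theta(c,\gamma)=\{c(F_0-W)_\theta+\gamma K:\ W\in\mathcal W\text{ even},\ K\in\mathcal M\}.$$
This is Huber's contamination model with an unknown symmetric error distribution that is dominated by $cF_0/(1-\gamma)$.

The next theorem shows that, in the worst case, knowing that the deletion is symmetric is as useful as knowing it completely. Unimodality is not needed.

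**Theorem 5.1** *For every even distribution $F_0$, the minimax bias of $\{\mathcal S_\theta(c,\gamma)\}$ is $L^*$.*

**Proof.** By Lemma 3.1 it suffices to show that $\mathcal S_0$ meets $\mathcal S_\eta$ if and only if some $H\le F_0$ of mass $1-\lambda$ satisfies $d(H,H_\eta)\le\gamma/c$.

Suppose that such an $H$ exists. Its reflection $\check H$ about the origin has the same properties, and by convexity so does the even measure $(H+\check H)/2$. By (3.2), the two sets meet.

Conversely, suppose that they meet. By (3.2) there are even measures $H,H'\le F_0$ of mass $1-\lambda$ with $d(H,H'_\eta)\le\gamma/c$. Reflection about $\eta/2$ gives $d(H_\eta,H')\le\gamma/c$. For $\bar H=(H+H')/2$ we obtain
$$d(\bar H,\bar H_\eta)\le\tfrac12d(H,H'_\eta)+\tfrac12d(H',H_\eta)\le\gamma/c .\qquad\square$$

We next construct a minimax estimate. Deletions can create gaps in the support, so we use midpoint quantiles. For a finite measure $G$ and $0<u<|G|$, let
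$$\xi_G(u)=\tfrac12\big[\inf\{y:G(y)\ge u\}+\inf\{y:G(y)>u\}\big].$$
For an integer $N\ge1$ and a spacing $h>0$ with $(N-1)h<1$, define
$$T_{N,h}(F)=\frac1N\sum_{j=1}^N\xi_F(u_j),\qquad u_j=\frac12+\Big(j-\frac{N+1}2\Big)h.\tag{5.1}$$
This estimate is affine equivariant, and it is Fisher consistent at every symmetric distribution. For $N=1$ it is the median.

**Theorem 5.2** *Let $F_0$ have an even and unimodal density.*

(i) *Let $e\ge0$, $h=\gamma+2e$ and $\gamma+Nh<1$. If $F\in\mathcal S_\theta(c,\gamma)$ and $\tilde F\in\mathcal M$ satisfy $\sup_y|\tilde F(y)-F(y)|\le e$, then*
$$|T_{N,h}(\tilde F)-\theta|\le\frac1N\,F_0^{-1}\Big(1-\frac{1-\gamma-Nh}{2c}\Big).\tag{5.2}$$

(ii) *If $N^*$ attains the minimum in (4.2), then $T_{N^*,\gamma}$ has minimax bias over $\{\mathcal S_\theta(c,\gamma)\}$ among all estimates.*

**Proof.** We may take $\theta=0$. Write $F=G+\gamma K$, where $G\le cF_0$ is even and $|G|=1-\gamma$. Put
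$$v_j=u_j+e=\frac{1-\gamma}2+\Big(j-\frac N2\Big)h,\qquad j=1,\dots,N .$$
These levels lie in $(0,1-\gamma)$. Since $\tilde F(y)\ge G(y)-e$ for all $y$, we have $\xi_{\tilde F}(u_j)\le\xi_G(v_j)$.

For $1\le j\le N-1$ we have $v_j+v_{N-j}=1-\gamma$. The symmetry of $G$ then gives $\xi_G(v_j)+\xi_G(v_{N-j})=0$. All terms but the last therefore cancel:
$$N\,T_{N,h}(\tilde F)\le\sum_{j=1}^N\xi_G(v_j)=\xi_G(v_N).\tag{5.3}$$

Let $b$ be the quantile of $F_0$ in (5.2). It lies in the interior of the support of $F_0$. Hence for $y>b$,
$$G(y)\ge1-\gamma-c\{1-F_0(y)\}>1-\gamma-\frac{1-\gamma-Nh}2=v_N .$$
Thus $\xi_G(v_N)\le b$, and $T_{N,h}(\tilde F)\le b/N$. Reflection about the origin gives the opposite inequality, which proves (i).

With $e=0$ and $N=N^*$, the right side of (5.2) is $L^*$. Assertion (ii) now follows from Theorem 5.1. □

**Corollary 5.1** *Let $F_0$ have an even and unimodal density. The maximum bias of the median over $\mathcal S_0(c,\gamma)$ is $B$. The median is minimax for $\{\mathcal S_\theta(c,\gamma)\}$ if $\gamma\ge1/3$. For $\gamma<1/3$ it is minimax if and only if $x(2)\ge2x(1)$.*

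**Proof.** By (5.2), the bias of the median is at most $x(1)=B$. Let $W$ be the restriction of $F_0$ to the central interval of mass $\lambda$, and let $K$ be a point mass to the right of $x(1)$. Near $x(1)$ we have $F(y)=c\{F_0(y)-\lambda\}$, which increases strictly through $1/2$ at $x(1)$. So the bound is attained.

The median is therefore minimax if and only if $N=1$ minimizes (4.2). This is automatic when $n=1$. When $n\ge2$ it requires $x(2)\ge2x(1)$. That condition also suffices, since convexity then gives
$$x(N)\ge x(1)+(N-1)\{x(2)-x(1)\}\ge Nx(1).\qquad\square$$

The bias of the median is thus $B/L^*$ times the minimax bias. Theorem 4.2(iii) gives the largest value of this ratio for each $(c,\gamma)$. By Theorem 4.2(iv), it tends to $n=\lceil1/\gamma\rceil-2$ at the normal model as $c\to\infty$.

**Remark 5.1** Let $\tilde F$ be the empirical distribution of $k$ independent observations from $F$. The inequality of Massart (1990) states that $P(\sup_y|\tilde F(y)-F(y)|>e)\le2\exp(-2ke^2)$. Hence (5.2) holds with probability at least $1-2\exp(-2ke^2)$. Taking $N=N^*$ and $e=k^{-1/3}$ gives an error of at most $L^*+o(1)$ with probability tending to one, uniformly over the model.

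## 6. Two converse theorems

We first ask whether the minimax theorem of AK for the median extends to other special capacities. Let $g:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $g(0)=\gamma$ and $g(1)=1$. Put
$$\mathcal P^g_{F_\theta}=\{F\in\mathcal M:F(A)\le g(F_\theta(A))\text{ for all Borel sets }A\}.$$
Let $u\in(0,1/2)$ be the unique solution of $g(u)=1/2$.

**Theorem 6.1** *For location families the following are equivalent.*

(a) *The median has minimax bias for $\{\mathcal P^g_{F_\theta}\}$ whenever $F_0$ has an even and unimodal density.*

(b) *It has minimax bias when $F_0$ is uniform on $[-1/2,1/2]$.*

(c) *The function $g$ is affine on $[0,2u]$.*

Condition (c) says that $g$ agrees with some function $cv+\gamma$ until it reaches the level $1-\gamma$. So the $(c,\gamma)$-capacities can be changed only above that level.

Theorem 2.2 of AK states that, for even and unimodal $F_0$, one member of $\mathcal P_{F_0}(c,\gamma)$ makes $|X-Y|$ stochastically smallest, where $X$ and $Y$ are independent with that distribution. Their shape assumption is necessary on the part of the model that survives the deletion.

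**Theorem 6.2** *Let $F_0$ be any distribution on $R$ with a density $f_0$. Suppose that one member of $\mathcal P_{F_0}(c,\gamma)$ maximizes $P(|X-Y|\le t)$ for all $t\ge0$. Then there is an interval $J$ with $F_0(J)=1-\lambda$ such that $f_0I_J$ agrees almost everywhere with a function that is symmetric and unimodal about some point. In particular, if $c+\gamma=1$, then $F_0$ itself is symmetric and unimodal.*

## 7. The normal distribution model case

Table 7.1 compares the three quantities for $F_0=\Phi$. The values of $L(W_1)$ and $B$ are taken from Tables 7.4 and 7.6 of AK. Those of $L^*$ come from (4.2), with the optimal number $N^*$ of quantiles in parentheses.

**Table 7.1** $L(W_1)$, $L^*$ and $B$ for $\Phi=N(0,1)$

| $c$ | | $\gamma=0.15$ | $0.20$ | $0.25$ | $0.30$ | $0.35$ |
|---|---|---|---|---|---|---|
| 1 | $L(W_1)$ | 0.280 | 0.414 | 0.575 | 0.766 | 0.997 |
| | $L^*$ | 0.281 (3) | 0.421 (2) | 0.575 (2) | 0.822 (2) | 1.036 (1) |
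| | $B$ | 0.385 | 0.524 | 0.674 | 0.842 | 1.036 |
| 2 | $L(W_1)$ | 0.379 | 0.547 | 0.742 | 0.971 | 1.242 |
| | $L^*$ | 0.384 (4) | 0.548 (3) | 0.767 (2) | 0.980 (2) | 1.440 (1) |
| | $B$ | 0.935 | 1.036 | 1.150 | 1.282 | 1.440 |
| 10 | $L(W_1)$ | 0.515 | 0.736 | 0.989 | 1.283 | 1.627 |
| | $L^*$ | 0.515 (5) | 0.775 (3) | 1.121 (2) | 1.288 (2) | 2.170 (1) |
| | $B$ | 1.812 | 1.881 | 1.960 | 2.054 | 2.170 |
| 100 | $L(W_1)$ | 0.652 | 0.927 | 1.243 | 1.607 | 2.030 |
| | $L^*$ | 0.658 (5) | 1.030 (3) | 1.512 (2) | 1.645 (2) | 2.968 (1) |
| | $B$ | 2.697 | 2.748 | 2.807 | 2.878 | 2.968 |

The gap between $L(W_1)$ and $B$ has two different causes. At $\gamma=0.35$ it is due entirely to the restriction on $W$, and the deletion (4.3) closes it. At $\gamma=0.15$ almost none of it can be closed by any deletion. There it reflects a real difference between symmetric and arbitrary deletions. For example, at $c=2$ an average of four quantiles has maximum bias 0.384 under symmetric deletions, against 0.935 for the median.

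## 8. Proofs

**Proof of Lemma 3.1.** Let $D$ be the supremum in the statement. If $F\in\mathcal Q_\theta\cap\mathcal Q_\eta$, then $T(F)$ is at distance at least $|\theta-\eta|/2$ from $\theta$ or from $\eta$. So the minimax bias is at least $D/2$.

If $D<\infty$, each set $\{\theta:F\in\mathcal Q_\theta\}$ has diameter at most $D$. Let $T(F)$ be the midpoint of its infimum and supremum, and let $T(F)=0$ if it is empty. This estimate has bias at most $D/2$. □

**Proof of Lemma 3.2.** Put $M=F\wedge F'$ and $O=|M|$. There is a set $A$ with $F(A)+F'(A^c)=O$. Any common member $G$ satisfies $1=G(A)+G(A^c)\le cO+2\gamma$.

Conversely, let $cO\ge1-2\gamma$. Suppose first that $c(1-O)\le\gamma$. Then $(1-\gamma)(F\vee F')$ has mass $(1-\gamma)(2-O)\le1$. Any probability measure dominating it lies in both neighborhoods, because $c\ge1-\gamma$.

If $c(1-O)>\gamma$, let
$$G=\frac{1-2\gamma}{O}M+\frac{\gamma}{1-O}(F-M)+\frac{\gamma}{1-O}(F'-M).\tag{8.1}$$
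This is a probability measure, and all three coefficients are at most $c$. The first two terms together are at most $cF$, and the third has mass $\gamma$. So $G\in\mathcal P_F(c,\gamma)$, and likewise $G\in\mathcal P_{F'}(c,\gamma)$. □

**Proof of Theorem 4.2.** (i) Let $C(r)=F_0([-r,r])$ and $D(r)=(F_0-W_1)([-r,r])$. Since $F_0-W_1$ is even and unimodal, its distance from its shift by $2r$ is $D(r)$. Hence $L(W_1)=\sup\{r:D(r)\le\gamma/c\}$. We claim that
$$D(r)=\max_{s\ge1}\frac{C(sr)-\lambda}{s},\qquad r>0.\tag{8.2}$$

The function $D$ is concave with $D(0)=0$, so $D(r)\ge D(sr)/s\ge\{C(sr)-\lambda\}/s$. Let $[-z,z]$ be the support of $W_1$, with $z=0$ if $\lambda=0$. Then $D$ is linear on $[0,z]$ and equals $C-\lambda$ on $[z,\infty)$. Equality therefore holds at $s=\max(1,z/r)$, which proves (8.2).

Thus $D(r)\le\gamma/c$ if and only if $C(sr)\le p(s)$ for all $s\ge1$. For $s\ge(1-\gamma)/\gamma$ this is automatic, since $p(s)\ge1$. For smaller $s$ it means $r\le x(s)/s$. This proves (i).

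(ii) If $1\le s<(1-\gamma)/\gamma$, then $N=\lfloor s\rfloor$ satisfies $1\le N\le n$ and $s<2N$. Hence $L^*\le x(N)/N\le2x(s)/s$. Now use (i).

(iii) The function $p\mapsto F_0^{-1}((1+p)/2)$ is convex on $[0,1)$ and vanishes at 0. Hence $x(N)/x(1)\ge p(N)/p(1)$, with equality for uniform $F_0$. Since $p(N)/N=\lambda/N+\gamma/c$ is nonincreasing, we obtain $L^*/B\ge p(n)/\{np(1)\}$, which is the stated bound. It is less than 1 exactly when $n\ge2$ and $\lambda>0$.

(iv) We may take $F_0=\Phi$. For each fixed $s$ we have $x(s)\sim\sqrt{2\log c}$, so $x(s)/x(1)\to1$. This gives $L^*/B\to1/n$. It also gives $\limsup L(W_1)/B\le1/s$ for every $s\in[1,(1-\gamma)/\gamma)$. Finally, $x(s)\ge x(1)$ implies $L(W_1)/B\ge\gamma/(1-\gamma)$. □

**Proof of Theorem 6.1.** Let $F_0$ be even and unimodal, and put $b=F_0^{-1}(1-u)$. If $y>b$, every member of $\mathcal P^g_{F_0}$ gives mass less than $1/2$ to each of $[y,\infty)$ and $(-\infty,-y]$. So the median has bias at most $b$.

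Consider the distribution with density $g'(F_0)f_0$ and an additional atom of mass $\gamma$ to the left of $-b$. It belongs to $\mathcal P^g_{F_0}$ because $g'$ is nonincreasing. To the right of the atom its distribution function is $g(F_0)$, so its median is $-b$. The maximum bias of the median is therefore exactly $b$.

Assume (c). Put $a=(1-2\gamma)/(2u)$ and $a'=\gamma/(1-2u)$. Then $a$ is the slope of $g$ on $[0,2u]$, and $a'$ is the slope of its chord over $[2u,1]$. Hence $a'\le a$.

Form $G$ as in (8.1) with $F=F_0$ and $F'=F_{2b}$, for which $O=2u$. If $v=F_0(A)$, then $M(A)\le\min(v,2u)$. By concavity,
$$G(A)\le\gamma+a'v+(a-a')\min(v,2u)\le g(v).$$
The same holds with $F_{2b}$ in place of $F_0$. By Lemma 3.1 every estimate has maximum bias at least $b$, which proves (a). Clearly (a) implies (b).

Now suppose that (c) fails. Concavity gives $g(0)+g(2u)<2g(u)=1$. We can therefore choose $v\in(2u,1)$ and $q$ with $\gamma<q<1-g(v)$.

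Let $F_0$ be uniform on $[-1/2,1/2]$, so that $b=1/2-u$. Each $F\in\mathcal P^g_{F_0}$ satisfies $F(-1/2)\le\gamma<q$ and $F(1/2-v)\ge1-g(v)>q$. These inequalities and their reflections give
$$\xi_F(q)\in[-\tfrac12,\ \tfrac12-v],\qquad \xi_F(1-q)\in[-\tfrac12+v,\ \tfrac12].$$
The estimate $\{\xi_F(q)+\xi_F(1-q)\}/2$ thus has bias at most $(1-v)/2<b$. So (b) fails. □

**Proof of Theorem 6.2.** By (2.1), write the maximizing member as $\hat F=G+\gamma K$, where $G\le cF_0$ and $|G|=1-\gamma$. Since $G$ has no atoms, optimality at $t=0$ forces $K$ to be a point mass. After a translation we may suppose that it is at 0.

Moving this point mass to $s$ cannot increase $P(|X-Y|\le t)$. Writing $\Gamma(y)=G(y)-G(0)$, we obtain
$$\Gamma(s+t)-\Gamma(s-t)\le\Gamma(t)-\Gamma(-t),\qquad s\in R,\ t\ge0.\tag{8.3}$$
For almost every $t$ the left side is differentiable at $s=0$, and so $\Gamma'(t)=\Gamma'(-t)$. Hence $\Gamma$ is odd, and (8.3) becomes $\Gamma(t+s)+\Gamma(t-s)\le2\Gamma(t)$. Being continuous, $\Gamma$ is concave on $[0,\infty)$. Thus $G$ has an even and unimodal density.

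If $\lambda=0$, then $G=cF_0$ and we take $J=R$. If $\lambda>0$, continuity gives a number $t$ with $\max_yF_0([y,y+t])=1-\lambda$. Some member of the neighborhood is carried by an interval of length $t$, and it has $P(|X-Y|\le t)=1$. Therefore $\hat F$ is also carried by an interval $J$ of length $t$. Now
$$1-\gamma=G(J)\le cF_0(J)\le c(1-\lambda)=1-\gamma .$$
Hence $F_0(J)=1-\lambda$, and $G$ is the restriction of $cF_0$ to $J$. □
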